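# A note on the order of collapsibility in recursive graphical models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

How nearly collapsible can a recursive model be without being collapsible? Take a contingency table with positive cell probabilities, a recursive model for it, and any analytic parameter. We show that if the maximum likelihood estimate can be recovered from a marginal table with error $o_P(1/n)$, at a non-null set of distributions, then it can be recovered exactly. We characterize the parameters for which this happens. For all other parameters, every smooth, efficient, bias-matched estimator from the marginal table has positive deficiency at almost every distribution. Gaussian recursive models have no such gap: there the best error can be of order $n^{-k/2}$ for any $k\ge1$.

*Some key words:* Deficiency; Essential graph; Maximum likelihood estimation; Node removal; Second-order efficiency.

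## 1 INTRODUCTION

Summing a table over some of its variables saves measurement and computation, but it may alter the estimates. Asmussen and Edwards (1983) determined when fitting and summation commute in a hierarchical log-linear model. Kim and Kim (2006) treated recursive models. They called a node removable if the two operations commute at that node, and gave a graphical test for removability. Xie and Geng (2009) found the smallest collapsible set containing given variables. Wu, He and Guo (2025) gave a test on the essential graph, and Deng et al. (2026) described the smallest set as a convex hull and applied it to causal effects. All of these results concern exact equality of estimates.

Another line of work asks only that the asymptotic variance be preserved (Rotnitzky and Smucler 2020). For an interventional mean with one treatment, Guo, Perković and Rotnitzky (2023) found all the variables that can be discarded in this sense. They observed that a variable can enter the maximum likelihood estimate (MLE) and still have no effect on its limiting distribution.

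What lies between these two notions appears not to have been examined. With $n$ observations, a variable can affect the MLE at order $n^{-1/2}$, at order $n^{-1}$, or not at all. Can it first appear at order $n^{-3/2}$, or later? We prove that for contingency tables it cannot, outside a null set of distributions. The result holds for every analytic parameter, including marginal and conditional probabilities, odds ratios, and effects of joint interventions. Thus exact collapsibility, which looks like an algebraic convenience, is the condition for losing nothing at second order. The corresponding statement for Gaussian variables is false.

Section 2 fixes notation, and Section 3 contains the main result, Theorem 3.2. Section 4 measures the loss from collapsing, relates it to node removal, and treats the Gaussian case. Section 5 has closing remarks. Facts about Markov equivalence are collected in Appendix A and proofs in Appendix B.

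## 2 GRAPHICAL TERMINOLOGY AND NOTATION

Let $\mathcal G$ be a directed acyclic graph (DAG) on $V$. Write $pa(v)$ for the parents of $v$, $fa(v)=pa(v)\cup\{v\}$, and $\mathcal G_T$ for the subgraph induced by $T\subseteq V$. Each variable $X_v$ has finitely many levels, and at least two.

In the *essential graph* of $\mathcal G$, an edge keeps its arrow if it has the same direction in all Markov equivalent DAGs, and is undirected otherwise. A *component* $\tau$ is a connected component of the undirected part. We write $pa(\tau)$ for the set of nodes outside $\tau$ that have a child in $\tau$.

Let $\Delta$ be the set of strictly positive distributions on the cells, and let $q_T$ be the $T$-margin of $q\in\Delta$. Put
$$\pi(q)(x)=\prod_{v\in V}q(x_v\mid x_{pa(v)}).$$
The recursive model is $\mathcal M=\pi(\Delta)$. Null sets in $\mathcal M$ refer to Lebesgue measure on its conditional probability tables.

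A *parameter* is a real-analytic function $\theta$ on $\mathcal M$, possibly vector-valued. Put $\Phi=\theta\circ\pi$. If $q_n$ is the table of proportions in an independent sample of size $n$ from $p\in\mathcal M$, the MLE is $\hat\theta=\Phi(q_n)$. Its definition when some cell is empty will not matter. We say that $\theta$ *involves* $\tau$ if it is not constant as a function of the conditional tables of the nodes of $\tau$.

For $p\in\mathcal M$, let $\mathcal S_v$ be the space of functions $g(x_{fa(v)})$ with $E_p(g\mid X_{pa(v)})=0$. These spaces are mutually orthogonal in $L^2(p)$, and their sum $\mathcal S_p$ is the space of scores of $\mathcal M$ at $p$. The *efficient influence function* $u_p$ is the element of $\mathcal S_p$ such that $\theta$ has derivative $E_p(u_ps)$ along every curve in $\mathcal M$ with score $s$ at $p$.

## 3 COLLAPSING TO SECOND ORDER

**Definition 3.1.** *The model is* collapsible onto $T$ for $\theta$ *if $\Phi(q)$ depends on $q\in\Delta$ only through $q_T$. It is* collapsible to order $k$ at $p$ *if there are functions $t_n$ of the observed $T$-marginal table such that*
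$$\hat\theta-t_n=o_P(n^{-k/2})\quad\text{under }p.$$
*The functions $t_n$ are arbitrary and may depend on $p$.*

Suppose that the model is collapsible. We may then replace $q$ by the product of $q_T$ and a uniform distribution, so $\hat\theta$ is obtained by fitting $\mathcal G_T$ to the marginal table. For $\theta=p_T$ the definition therefore agrees with that of Kim and Kim (2006). Collapsibility to order 1 at $p$ means that $u_p$ is a function of $x_T$ (Lemma B.4). This is the condition on the influence function studied by Guo et al. (2023).

**Theorem 3.2.** *For every parameter $\theta$ and every $T\subseteq V$, the following are equivalent.*

(i) *The model is collapsible onto $T$ for $\theta$.*

(ii) *The set of $p\in\mathcal M$ at which it is collapsible to order 2 is not null.*

(iii) *For every $p\in\mathcal M$, $u_p$ is a function of $x_T$. Moreover, $pa(\tau)\subseteq T$ for every component $\tau$ that $\theta$ involves.*

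(iv) *The parameter $\theta$ is a function of the conditional tables $p(x_{K\cap T}\mid x_{pa(\tau)})$, where $\tau$ ranges over the components with $pa(\tau)\subseteq T$ and $K$ over the cliques of $\tau$.*

**Proof:** See Appendix B.

The variables therefore fall into three classes:

1. Those on which $u_p$ depends for some $p$ are needed at order $n^{-1/2}$.
2. The remaining parents of involved components are needed at order $n^{-1}$.
3. All others are absent from the MLE.

The first two statements hold at almost every $p$. The second class arises because the fit does not reproduce the observed margin on $pa(\tau)$, and this discrepancy multiplies the sampling error in the conditional tables of $\tau$.

**Example 3.3.** In $2\leftarrow1\to3$, node 1 is not removable. There is one component, with cliques $\{1,2\}$ and $\{1,3\}$. By (iv), the model is collapsible onto $\{2,3\}$ exactly for the functions of the two one-way margins $p_2$ and $p_3$. □

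**Example 3.4.** The following graph is part of the motivating example of Guo et al. (2023). Take $1\to3\leftarrow2$ and $3\to4$, and let $\theta=E_pf(X_4)$ with $f$ nonconstant. Then
$$u_p=f-E(f\mid X_1,X_2)+E(f\mid X_1)+E(f\mid X_2)-2\theta,$$
so the model is collapsible onto $\{1,2,4\}$ to order 1 at every $p$. However, $\theta$ involves the component $\{4\}$, whose parent is 3. Collapsibility to order 2 therefore fails at almost every $p$. □

The exception of a null set is necessary. In the binary chain $1\to\cdots\to m$, the fitted covariance of $X_1$ and $X_m$ is a sample variance times a product of $m-1$ sample slopes. It depends on all the variables. Yet at the uniform distribution it is within $O_P(n^{-(m-1)/2})$ of the statistic $0$.

## 4 DEFICIENCY, NODE REMOVAL AND GAUSSIAN MODELS

We first ask how many observations a variable of the second class is worth. Let $\theta$ be real-valued and put $\sigma^2=E_pu_p^2$. When moments are taken, estimators are replaced by bounded values if $q_n$ lies outside a small neighbourhood of $p$. This event has exponentially small probability.

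Consider an estimator $\Psi(q_n)$, where $\Psi$ is a smooth function of $q_T$ defined near $\mathcal M$ and equal to $\theta$ on $\mathcal M$. Call it *efficient* if $\Psi'=\Phi'$ at every point of $\mathcal M$. Its bias differs from that of $\hat\theta$ by $b(p)/n+O(n^{-2})$, for a smooth function $b$. Its *bias-matched* version is
$$\tilde\theta=\Psi(q_n)-\beta(q_n)/n,$$
where $\beta$ is any smooth extension of $b$ off $\mathcal M$.

Regard Hessians at $p$ as symmetric operators on the mean-zero functions in $L^2(p)$, by setting
$$\langle h,Hh'\rangle=\Phi''(p)(ph,ph'),\qquad \langle h,Qh'\rangle=(\Psi-\Phi)''(p)(ph,ph').$$
Let $\Pi=E_p(\cdot\mid X_T)$, and let $\|\cdot\|$ be the Hilbert–Schmidt norm.

**Theorem 4.1.** *If $\Psi$ is efficient, then*
$$\lim_{n\to\infty} n^2\{E_p(\tilde\theta-\theta)^2-E_p(\hat\theta-\theta)^2\}=\tfrac12\|Q\|^2\ \ge\ \tfrac12\|H-\Pi H\Pi\|^2. \tag{1}$$
*Unless the model is collapsible onto $T$ for $\theta$, the right side is positive for almost every $p$.*

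**Proof:** See Appendix B.

The equality in (1) is a form of the classical second-order efficiency of the MLE (Rao 1962, Efron 1975, Amari 1985). What is new is the positivity of the lower bound, which does not depend on $\Psi$.

When $\sigma^2>0$, the limit divided by $\sigma^2$ is the *deficiency* of Hodges and Lehmann (1970). It is the limiting number of extra observations that $\tilde\theta$ needs to match $\hat\theta$. By comparison, a smooth estimator from the marginal table that is not efficient at $p$ loses a fixed fraction of the sample.

**Example 4.2.** Continue Example 3.4 with
$$\Psi(q)=\sum_{x_1,x_2}q(x_1)q(x_2)E_q(f\mid x_1,x_2).$$
Let $X_1$ and $X_2$ have $I$ and $J$ levels. Let $a_1,\dots,a_{(I-1)(J-1)}$ be an orthonormal basis of the functions of $(x_1,x_2)$ that have zero conditional mean given either variable. Put $\varepsilon=f-E(f\mid X_3)$ and $b_l=\varepsilon\{a_l-E(a_l\mid X_3)\}$. Both families are orthogonal to $\mathcal S_p$, and they are orthogonal to each other.

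If $q=p(1+h)$ and $\pi(q)=p$, then, with $a=E_p(h\mid X_1,X_2)$,
$$\Psi(q)-\Phi(q)=E_p\frac{h\varepsilon}{1+a}=-\sum_l\langle h,a_l\rangle\langle h,b_l\rangle+O(|h|^3).$$
Hence $\Psi$ is efficient, $b=0$, and $\frac12\|Q\|^2=\sum_lE_pb_l^2$. The deficiency is
$$\sigma^{-2}\sum_lE\{\operatorname{var}(f\mid X_3)\operatorname{var}(a_l\mid X_3)\}.$$
This tends to $(I-1)(J-1)$ as $p$ approaches a positive product distribution. With ten levels for each parent, discarding $X_3$ in this way can cost about 81 observations, although the asymptotic variance is unchanged. □

For a marginal distribution, Theorem 3.2 gives node removal a second-order meaning. Kim and Kim (2006) showed that $v$ is removable exactly when $v$, its parents, its children and their parents are pairwise adjacent, except possibly for pairs within $pa(v)$. Given a nonempty $A\subseteq V$, delete removable nodes outside $A$ one at a time until the remaining graph has none. Let $\bar A$ be the set of nodes that remain.

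**Corollary 4.3.** *Let $\theta=p_A$. If $T\supseteq\bar A$, the model is collapsible onto $T$ for $\theta$. Otherwise, at almost every $p$, it is not collapsible even to order 2.*

**Proof:** See Appendix B.

The first assertion is the known use of sequential removal, and the second is the consequence of Theorem 3.2.

The usual graphical criteria for collapsibility are the same for multinomial and Gaussian variables. One might expect the gap in Theorem 3.2 to carry over as well, but it does not.

**Theorem 4.4.** *Let $k\ge1$ and $m=k+1$. Consider the centred Gaussian recursive model on $\{1,\dots,m,y\}$ with*
$$pa(j)=\{1,\dots,j-2\}\quad(1\le j\le m),\qquad pa(y)=\{1,\dots,m\}.$$
*Let $\theta$ be the total effect of $X_1$ on $X_y$. Suppose that $X_m$ has a nonzero coefficient in the regression of $X_y$ on its parents. Then some statistic that does not use $X_m$ is within $O_P(n^{-k/2})$ of the MLE of $\theta$, and no such statistic is within $o_P(n^{-k/2})$.*

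**Proof:** See Appendix B.

The equivalence of (i) and (ii) thus fails for Gaussian models with five variables.

## 5 CONCLUDING REMARKS

For contingency tables, and outside a null set of distributions, there is no grade of collapsibility between first-order equivalence and exact equality. The parameters that can be collapsed exactly are the functions of certain conditional tables, each of which the fit reproduces. For a marginal distribution, sequential node removal discards all the variables that can be spared at second order.

Two limitations should be noted. For a general parameter, condition (iii) requires the efficient influence function as well as the graph. Also, Theorem 4.1 concerns smooth estimators, whereas Theorem 3.2 allows arbitrary statistics.

## APPENDIX A: Markov equivalence and chordal graphs

We use four known facts. A node of an undirected graph is *simplicial* if its neighbours are pairwise adjacent.

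**(A1)** The components are chordal, and they can be ordered so that every arrow of the essential graph points to a later component. Each node of $\tau$ receives an arrow from each node of $pa(\tau)$. The DAGs equivalent to $\mathcal G$ are those obtained by orienting each component separately, without cycles or immoralities (Andersson, Madigan and Perlman 1997).

**(A2)** Such an orientation of a component can place any complete subset first, or any simplicial node last. This follows by deleting simplicial nodes successively, since a non-complete chordal graph has two non-adjacent ones (Dirac 1961).

**(A3)** If $pa(v)=fa(w)$, then reversing $w\to v$ gives an equivalent DAG (Chickering 1995).

**(A4)** In a chordal graph, every non-simplicial node lies on a chordless path between two simplicial nodes (Farber and Jamison 1986).

Fix an order as in (A1). For $v\in\tau$, the set $fa(v)$ is the union of $pa(\tau)$ and a complete subset of $\tau$.

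Since $\pi(q)$ is the unique maximizer of $\sum_xq(x)\log p(x)$ over $\mathcal M$, equivalent DAGs have the same map $\pi$. Placing a complete set $K\subseteq\tau$ first gives
$$\pi(q)(x_K\mid x_{pa(\tau)})=q(x_K\mid x_{pa(\tau)}). \tag{A.1}$$

## APPENDIX B: Proofs

Vector parameters can be treated coordinatewise, so let $\theta$ be real. Derivatives on $\Delta$ are taken along signed tables with total zero. We use the fact that an analytic function on $\mathcal M$ vanishes either identically or only on a null set.

Write $u_p=\sum_vg_v$ with $g_v\in\mathcal S_v$, and put $g_\tau=\sum_{v\in\tau}g_v$. Then $\theta$ involves $\tau$ if and only if $g_\tau\ne0$ for some $p$.

Let $\mathcal N_p$ be the orthogonal complement of $\mathcal S_p$ among the mean-zero functions. We have $\pi(q)=p$ if and only if $E_qg=0$ for all $g\in\mathcal S_p$. The set of tables with fitted distribution $p$ is therefore
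$$\mathcal F_p=\{p(1+h):h\in\mathcal N_p,\ h>-1\}.$$

**Lemma B.1.** *For $q\in\mathcal F_p$ we have $\Phi'(q)\kappa=\sum_xU_q(x)\kappa(x)$, where*
$$U_q=\sum_\tau\frac{p(x_{pa(\tau)})}{q(x_{pa(\tau)})}\,g_\tau \tag{B.1}$$
*and the $g_\tau$ are evaluated at $p$. In particular $U_p=u_p$.*

*Proof.* Put $s=\kappa/q$. At $t=0$ the curve $\pi(q+t\kappa)$ has score $\sum_vs_v$, where
$$s_v=E_q(s\mid X_{fa(v)})-E_q(s\mid X_{pa(v)}).$$
Since $p$ and $q$ have the same conditional table at $v$, we have $s_v\in\mathcal S_v$. With $w_v=p(x_{pa(v)})/q(x_{pa(v)})$,
$$\Phi'(q)\kappa=\sum_vE_p(g_vs_v)=\sum_vE_q(w_vg_vs_v)=\sum_vE_q(w_vg_vs).$$
The last step uses $E_q(w_vg_v\mid X_{pa(v)})=0$. By (A.1), $w_v=p(x_{pa(\tau)})/q(x_{pa(\tau)})$ for $v\in\tau$. □

A *comparison* $(\tau,z,y,i,j)$ consists of a component $\tau$, a node $z\in pa(\tau)$, a cell $y$ of $pa(\tau)\setminus\{z\}$, and distinct levels $i,j$ of $X_z$. Associate with it the mean-zero function
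$$e_p=\frac{1\{x_{pa(\tau)}=(y,i)\}}{p(y,i)}-\frac{1\{x_{pa(\tau)}=(y,j)\}}{p(y,j)}.$$
For $q=p(1+h)$,
$$E_p(he_p)=\frac{q(y,i)}{p(y,i)}-\frac{q(y,j)}{p(y,j)}. \tag{B.2}$$
Hence $e_p\in\mathcal S_p$ if and only if the odds $q(y,i)/q(y,j)$ are constant on $\mathcal F_p$.

**Lemma B.2.** *Let $u_p$ be free of $x_z$. Suppose that some component $\rho$ has $z\in pa(\rho)$ and $g_\rho\neq0$ at $p$, and take the last such $\rho$. Then there are a comparison $(\rho,z,y,i,j)$, a number $d\ne0$, and a signed table $\kappa$ with $\kappa_{V\setminus\{z\}}=0$, such that*
$$\Phi'(q)\kappa=d\left\{\frac{p(y,i)}{q(y,i)}-\frac{p(y,j)}{q(y,j)}\right\}\qquad(q\in\mathcal F_p). \tag{B.3}$$

*Proof.* The function $g_\rho$ is nonzero and has mean zero given $X_{pa(\rho)}$. So there are cells $x,x'$ that differ only on $\rho$ and satisfy $d=g_\rho(x)-g_\rho(x')\ne0$. Let $(y,i)$ be their common value on $pa(\rho)$. Change the level of $X_z$ to some $j\ne i$ in both cells, obtaining $\tilde x,\tilde x'$. With $\delta_x$ the point mass at $x$, put
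$$\kappa=\delta_x-\delta_{x'}-\delta_{\tilde x}+\delta_{\tilde x'}.$$

Summation against $\kappa$ annihilates every function that is free of $x_\rho$ or free of $x_z$. In (B.1), the terms before $\rho$ are free of $x_\rho$, and the nonzero terms after $\rho$ are free of $x_z$. Therefore
$$\Phi'(q)\kappa=d\,\frac{p(y,i)}{q(y,i)}-\tilde d\,\frac{p(y,j)}{q(y,j)},\qquad\tilde d=g_\rho(\tilde x)-g_\rho(\tilde x').$$
The left side vanishes at $q=p$, so $\tilde d=d$. □

The next lemma is the main step. It says that the odds in a comparison are almost never reproduced throughout $\mathcal F_p$.

**Lemma B.3.** *For almost every $p$, no comparison has $e_p\in\mathcal S_p$.*

*Proof.* There are finitely many comparisons. The condition $e_p\in\mathcal S_p$ says that $e_p$ equals its projection on $\mathcal S_p$, which is a system of analytic equations. It suffices to show that no comparison satisfies it for every $p$.

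Suppose that $(\tau,z,y,i,j)$ does, with $\tau$ as early as possible. Fix a $p$ at which the condition fails for all comparisons of earlier components. Consider the parameter $\theta=\log\{p(y,i)/p(y,j)\}$. By (B.2),
$$\Phi(q)=\log\{q(y,i)/q(y,j)\}\quad\text{for all }q\in\Delta.$$
Thus $\Phi$ depends only on the margin on $P=pa(\tau)$, and $u_p=e_p$.

Let $\rho$ be the last component that meets $P$. It precedes $\tau$. Since $e_p$ is a function of $x_P$, we have $g_v=0$ for all $v$ in components after $\rho$.

Take the mixed difference of $e_p$ in all the coordinates of $P$. Use the levels $i,j$ for $z$, and for each other coordinate use its level in $y$ and one other level. The result is $\pm\{1/p(y,i)+1/p(y,j)\}\ne0$. This mixed difference annihilates any function that omits a coordinate of $P$. So $P\subseteq fa(v)$ for some $v$ with $g_v\neq0$, and this $v$ must lie in $\rho$. It follows that

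- $g_\rho\ne0$,
- $K=P\cap\rho$ is nonempty and complete, and
- $P\setminus K\subseteq pa(\rho)$.

Suppose first that $pa(\rho)\subseteq P$, so that $P=K\cup pa(\rho)$. Orient $\rho$ with $K$ first, and let $w$ be the last node of $K$. Then $fa(w)=P$, which is also the parent set of the first node of $\tau$. By (A3), the arrow from $w$ to that node can be reversed. This contradicts $w\in pa(\tau)$.

Hence there is a node $a\in pa(\rho)\setminus P$. Apply Lemma B.2 with $a$ in place of $z$. The left side of (B.3) vanishes for all $q$, because $\Phi$ depends only on $q_P$. So the odds in some comparison of $\rho$ are constant on $\mathcal F_p$. This contradicts the choice of $p$. □

**Lemma B.4.** *The model is collapsible onto $T$ to order 1 at $p$ if and only if $u_p$ is a function of $x_T$. If it is collapsible to order 2 at $p$, then in addition*
$$\Phi''(p)(a,\kappa)=0\quad\text{for all }a\text{ and all }\kappa\text{ with }\kappa_T=0. \tag{B.4}$$

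*Proof.* If $u_p$ is a function of $x_T$, then $t_n=\theta(p)+\sum_xu_p(x)q_n(x)$ gives order 1.

For the other assertions, form a second sample by keeping the $T$-coordinates of each observation and redrawing the rest from $p(\cdot\mid x_T)$. Let $q_n'$ be its table. The two samples have the same law and the same $T$-marginal table. Collapsibility to order $k$ therefore gives
$$\Phi(q_n)-\Phi(q_n')=o_P(n^{-k/2}).$$

By the central limit theorem, $\sqrt n(q_n-p,\,q_n'-p)$ converges in law to a Gaussian pair $(Z,Z')$. Its support is the span of the pairs $(\delta_x-p,\delta_{x'}-p)$ with $x_T=x'_T$. This span consists of all $(a,a+\kappa)$ such that $a$ has total zero and $\kappa_T=0$.

For $k=1$ we obtain $\Phi'(p)(Z-Z')=0$ almost surely. Hence $\Phi'(p)\kappa=0$ whenever $\kappa_T=0$, which says that $u_p$ is a function of $x_T$.

For $k=2$ the linear terms in $\Phi(q_n)-\Phi(q_n')$ then cancel exactly, and $\Phi''(p)(Z,Z)=\Phi''(p)(Z',Z')$ almost surely. This polynomial identity holds on the whole support, and (B.4) follows. □

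### Proof of Theorem 3.2

That (i) implies (ii) is immediate.

*(ii) implies (iii).* Let $p$ lie outside the null set of Lemma B.3, and suppose that $u_p$ is a function of $x_T$ and that (B.4) holds. By Lemma B.4, such $p$ form a non-null set.

Suppose that $g_\tau\ne0$ at $p$ for some $\tau$ with a parent $z\notin T$. Take the comparison and the table $\kappa$ given by Lemma B.2, and note that $\kappa_T=0$. Since $e_p\notin\mathcal S_p$, some $h\in\mathcal N_p$ has $E_p(he_p)\ne0$. Differentiating (B.3) along $q=p(1+th)$ at $t=0$ gives
$$\Phi''(p)(ph,\kappa)=-d\,E_p(he_p)\ne0,$$
contrary to (B.4).

So on a non-null set, $u_p$ is a function of $x_T$ and $g_\tau=0$ whenever $pa(\tau)\not\subseteq T$. These are analytic identities, so they hold throughout $\mathcal M$.

*(iii) implies (i).* Let $z\notin T$, and let $\rho$ be its component. The only nonzero term of (B.1) that could depend on $x_z$ is the term for $\rho$. Taking $q=p$ shows that $g_\rho$ is free of $x_z$. Its weight is also free of $x_z$, since $z\notin pa(\rho)$. Thus $U_q$ is a function of $x_T$ for every $q\in\Delta$. So $\Phi$ is constant on each convex set $\{q\in\Delta:q_T=r\}$.

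*(i) implies (iv).* Let $q$ be the product of $p_T$ and the uniform distribution on the other variables. Then $\theta(p)=\Phi(p)=\theta(\pi(q))$. By (iii), which follows from (i), this value depends only on the conditional tables of $\pi(q)$ in components with $pa(\tau)\subseteq T$. For $v$ in such a component, the table is uniform if $v\notin T$, and equals $p(x_v\mid x_{pa(v)\cap T})$ if $v\in T$. The latter is determined by $p(x_{K\cap T}\mid x_{pa(\tau)})$ for any clique $K\supseteq fa(v)\cap\tau$.

*(iv) implies (i).* By (A.1), the listed tables are the same for $\pi(q)$ as for $q$, and for $q$ they are functions of $q_T$. □

### Proof of Theorem 4.1

Put $R=\Psi-\Phi$. Both $R$ and $R'$ vanish on $\mathcal M$, so $Q$ annihilates $\mathcal S_p$. Hence $Q=NQN$, where $N$ is the projection on $\mathcal N_p$. Since $\Phi$ is constant on $\mathcal F_p$, we have $NHN=0$. Therefore $\operatorname{tr}(HQ)=0$.

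For a smooth function $F$, put
$$LF(r)=\tfrac12\sum_xr(x)F''(r)(\delta_x-r,\delta_x-r).$$
Then $b=LR$ on $\mathcal M$, and $b(p)=\frac12\operatorname{tr}Q$. Write
$$A_n=\sum_xu_p(x)q_n(x),\qquad B_n=\hat\theta-\theta-A_n,\qquad D_n=\tilde\theta-\hat\theta.$$
The difference of the mean squared errors is $ED_n^2+2EB_nD_n+2EA_nD_n$.

Let $\xi$ be a standard Gaussian vector in the space of mean-zero functions. Then $(nB_n,nD_n)$ converges in law to
$$\left(\tfrac12\langle\xi,H\xi\rangle,\ \tfrac12\langle\xi,Q\xi\rangle-\tfrac12\operatorname{tr}Q\right).$$
Moments converge too, because both variables are bounded by a multiple of $1+n|q_n-p|^2$. Thus
$$n^2ED_n^2\to\tfrac12\|Q\|^2,\qquad n^2EB_nD_n\to\tfrac12\operatorname{tr}(HQ)=0.$$

It remains to treat $EA_nD_n$. For a cubic polynomial $F$, the multinomial moments give
$$E_rF(q_n)=F(r)+LF(r)/n+F_2(r)/n^2,$$
where $F_2$ is a polynomial. Let $\partial$ denote differentiation at $r=p$ in the direction $pu_p$. Applying it gives
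$$nE_p\{A_nF(q_n)\}=\partial F+\partial(LF)/n+O(n^{-3/2}).$$
This extends to smooth $F$, since a fourth-order Taylor remainder contributes $O(n^{-3/2})$ to the left side. Apply it to $R$ and to $\beta$. We have $\partial R=0$. Also $\partial(LR)=\partial\beta$, because $pu_p$ is tangent to $\mathcal M$. So $EA_nD_n=O(n^{-5/2})$, which proves the equality in (1).

The Hessian $H+Q$ of $\Psi$ satisfies $H+Q=\Pi(H+Q)\Pi$, because $\Psi$ is a function of $q_T$. The map $H\mapsto\Pi H\Pi$ is an orthogonal projection for the Hilbert–Schmidt inner product. This gives the inequality.

Finally, efficiency of $\Psi$ makes $u_p$ a function of $x_T$, and $H=\Pi H\Pi$ is equivalent to (B.4). If this equation holds on a non-null set, the proof that (ii) implies (iii) applies, and the model is collapsible. □

### Proof of Corollary 4.3

Each removal preserves the fitted margin of the remaining nodes. So $\Phi(q)$ is the $A$-margin of the fit of $\Gamma=\mathcal G_{\bar A}$ to $q_{\bar A}$. This proves the first assertion.

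For the second, by Theorem 3.2 it suffices to rule out that $\Gamma$ is collapsible onto $\bar A\setminus\{z\}$ for $p_A$, where $z\in\bar A$. Suppose that it is. Then $z\notin A$, because $\Phi(q)=q_A$ for every product distribution $q$.

Childless nodes are removable, so every node of $\Gamma$ lies in $A$ or has a directed path to $A$. Letting the nodes of such a path nearly copy their predecessors shows that $p_A$ involves every component of $\Gamma$. By (iii), no arrow of the essential graph of $\Gamma$ leaves $z$.

Let $\tau$ be the component of $z$. By (A2), a simplicial node of $\tau$ with no outgoing arrow is childless in some equivalent DAG. It is therefore removable, and so it lies in $A$. Thus $z$ is not simplicial. By (A4), it lies on a chordless path in $\tau$, each end of which lies in $A$ or has an outgoing arrow.

Orient $\tau$ with $z$ first. Both halves of the path are then directed away from $z$, since there are no immoralities within $\tau$. Extend the halves outside $\tau$, where necessary, to two directed paths from $z$ to $A$. Call these the arms. If the arms meet again, merge them from the first meeting point on.

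Choose two levels $0,1$ of each variable, and define $p$ by the following rules.

- $X_z$ is uniform on $\{0,1\}$.
- Each later node on an arm copies its predecessor. A meeting point instead takes the sum modulo 2 of its two predecessors. Levels other than $0$ and $1$ are read as $0$.
- At each of these nodes the rule is replaced, with probability $\eta>0$, by a uniform draw from all levels.
- All other nodes are uniform and independent.

Define $p'$ in the same way, except that the first node after $z$ on one arm reads $X_z$ with the levels $0$ and $1$ exchanged.

The law of $X_z$ is invariant under this exchange. Also, a clique of $\tau$ meets at most one arm outside $z$. So $p$ and $p'$ have the same tables in (iv), and hence $p_A=p'_A$. But as $\eta\to0$, two distinct end nodes agree under $p$ and disagree under $p'$, while a common end node equals $0$ under $p$ and $1$ under $p'$. This is a contradiction. □

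### Proof of Theorem 4.4

Let $c_{ji}$, $i<j$, be the least squares coefficients of $X_j$ on $X_1,\dots,X_{j-1}$, and put $r_j=c_{j,j-1}$. The MLE of the coefficients of node $j$ omits $X_{j-1}$. By the formula of Cochran (1938) for an omitted regressor, it is
$$\gamma_{ji}=c_{ji}+r_jc_{j-1,i}\qquad(i\le j-2).$$
The fitted total effects of $X_1$ on the $X_j$ are $t_1=1$ and $t_j=\sum_{i\le j-2}\gamma_{ji}t_i$. If $b_1,\dots,b_m$ are the least squares coefficients of $X_y$ on its parents, then $\hat\theta=\sum_{i\le m}b_it_i$.

Put $s_j=\sum_{i<j}c_{ji}t_i$. Then $s_2-t_2=r_2$. For $j\ge3$ we have $t_j=s_j-r_jt_{j-1}+r_js_{j-1}$, that is,
$$s_j-t_j=-r_j(s_{j-1}-t_{j-1}).$$

The coefficients of $X_y$ on $X_1,\dots,X_{m-1}$ are $b_i+b_mc_{mi}$. Hence the statistic
$$\theta^\circ=\sum_{i<m}(b_i+b_mc_{mi})t_i$$
does not use $X_m$, and
$$\theta^\circ-\hat\theta=b_m(s_m-t_m)=(-1)^mb_m\,r_2r_3\cdots r_m. \tag{B.5}$$

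Let $\epsilon_j$ be the population residual of $X_j$ on its predecessors. The population value of $r_j$ is zero, because $j-1\notin pa(j)$. Summing over the observations,
$$\sqrt n\,r_j=\frac{n^{-1/2}\sum\epsilon_j\epsilon_{j-1}}{\operatorname{var}\epsilon_{j-1}}+o_P(1).$$
The product in (B.5) has $k$ factors $r_j$, so it is $O_P(n^{-k/2})$.

For the converse, redraw $X_m$ in each observation from its conditional law given all the other variables, and mark the resulting quantities with a prime. If a statistic not using $X_m$ were within $o_P(n^{-k/2})$ of $\hat\theta$, then $\hat\theta-\hat\theta'$ would be $o_P(n^{-k/2})$.

However, $\theta^\circ$ and $r_2,\dots,r_{m-1}$ are unchanged by the redrawing. By (B.5), $n^{k/2}(\hat\theta-\hat\theta')$ converges in law to a nonzero constant times
$$\xi_2\cdots\xi_{m-1}(\xi_m-\xi_m'),$$
where $\xi_j$ is the Gaussian limit of $\sqrt n\,r_j$. Every factor has positive variance. For the last factor, this is because $X_m$ has positive conditional variance given the other variables. The limit is therefore nonzero almost surely, which is a contradiction. □
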